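\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Sel}{\mathcal S}
\newcommand{\Hg}{\mathcal H}
\newcommand{\opt}{\mathrm{opt}}

\title{Minimum jointly structural input and output selection for arbitrary networks: simultaneous optima, costs and failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which agents of a linear network to equip with actuators and sensors so that it becomes structurally controllable and observable. The network is any digraph. Each agent offers one input and one output, attached within a single strongly connected component; this covers the usual setting of dedicated inputs and outputs. We prove that every feasible instance has a selection that simultaneously minimizes the numbers of inputs, of outputs and of equipped agents, and we compute it in almost-linear time. We also solve the problem exactly, in polynomial time, for arbitrary costs of the four ways to equip each agent. When $k\geq1$ agents may fail and a robust selection exists, we approximate the minimum number of agents within a factor $2k$, in polynomial time with exponent independent of $k$. No such algorithm achieves a computable factor $o(k)$ unless $\mathrm{FPT}=\mathrm{W}[1]$, even on strongly connected bidirectional networks.
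\end{abstract}

\section{Introduction}\label{sec:intro}

In a multi-agent dynamical system, an agent that receives commands or reports measurements needs extra hardware, such as a long-range radio. One device often serves both purposes. The designer then pays for the union of the set $\I$ of actuated agents and the set $\J$ of measured agents, and cannot choose the two sets separately.

Structural systems theory treats such questions using only the zero pattern of the dynamics~\cite{lin,shields}. The smallest set of dedicated inputs, or of dedicated outputs, can be found in polynomial time~\cite{framework,olshevsky}, also in the presence of costs~\cite{mincost}. Choosing from a prescribed list of non-dedicated inputs is NP-hard in general~\cite{constrained}.

Ramos, Aguiar and Pequito~\cite{source} posed the problem of minimizing $|\I\cup\J|$ with dedicated inputs and outputs. Their main theorem states that a weighted matching solves it for strongly connected networks, at a cost of $\mathcal O(n^3)$. They ask about two extensions: networks that are not strongly connected, and input and output failures. We do not rely on their theorem, because its algorithm, as printed, can return a suboptimal selection (see Example~1). The same authors have a later journal article on the problem~\cite{journal}, which we could not consult. We therefore claim no priority for the bare fact that the dedicated, unit-cost problem is polynomial on every digraph.

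The closest work on failures treats one side at a time~\cite{liu,wang}. For one actuator failure, Po\c{c}as, Pequito and Ramos proved NP-hardness and gave a $5/2$-approximation, as reported in~\cite{wang}. Wang and Dong~\cite{wang} improved the factor to $3/2$. Running their algorithm on each side gives a factor $3$ for the joint problem.

This leads to the question that guides the paper.

\begin{description}
\item[\textsf{\textbf{RQ}}] On an arbitrary network, does minimizing the number of equipped agents require extra inputs or outputs, and how much of the problem remains tractable under general costs and failures?
\end{description}

We assume that the input and the output of each agent are attached within one strongly connected component. This is automatic in the dedicated setting. Our answers are as follows.
\begin{itemize}
\item No extra inputs or outputs are needed. In every feasible instance, one selection minimizes $|\I|$, $|\J|$ and $|\I\cup\J|$ at once (Theorem~\ref{th:main}). Four unweighted bipartite matchings find it, so the running time is almost linear (Proposition~\ref{prop:time}).
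\item Arbitrary costs per agent can be minimized exactly (Theorem~\ref{th:cost}). In the dedicated setting, with $n$ states and $m$ nonzero entries, this takes $\mathcal O(nm+n^2\log n)$ operations. Without our assumption, even unit costs are NP-hard (Proposition~\ref{prop:local}).
\item With $k\geq1$ failures the problem is NP-hard (Proposition~\ref{prop:fixedk}). Feasible instances can be approximated within $2k$ (Theorem~\ref{th:robust}). Among algorithms whose exponent does not depend on $k$, this order is optimal unless $\mathrm{FPT}=\mathrm W[1]$ (Theorem~\ref{th:hard}).
\end{itemize}
All three algorithms rest on one observation. Wherever an input is needed for reachability alone, the outputs play no part in the rank condition for observability, and vice versa. Hence each agent takes part in only two of the four conditions that a selection must meet.

Section~\ref{sec:problem} states the problems and Section~\ref{sec:main} solves them. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusions} closes the paper.

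\subsection*{Notation}

We write $[p]=\{1,\ldots,p\}$. A \emph{structural matrix} has entries in $\{0,\star\}$, where the stars are independent parameters. The digraph $\mathcal G(\bar A)$ of $\bar A\in\{0,\star\}^{n\times n}$ has vertices $x_1,\ldots,x_n$, and an edge from $x_j$ to $x_i$ when $\bar A_{ij}=\star$. A strongly connected component (SCC) is a \emph{source} if no edge enters it from outside, and a \emph{sink} if no edge leaves it. It is \emph{perfect} if disjoint cycles cover its vertices, that is, if its rows in $\bar A$ can be matched to its columns through stars.

To \emph{extend} a matching $M$ is to replace it by a maximum matching that still covers every vertex covered by $M$. To do so, compute any maximum matching $M'$ and apply the $M$-augmenting paths in the symmetric difference of $M$ and $M'$. The Mendelsohn--Dulmage theorem~\cite{md} says that, for matchings $M_L,M_R$ of a bipartite graph, some matching contained in $M_L\cup M_R$ covers all left vertices covered by $M_L$ and all right vertices covered by $M_R$. It is found in linear time from the components of $M_L\cup M_R$.

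For matroids we follow~\cite{schrijver}. A \emph{cocircuit} is the complement of a hyperplane, and a set is spanning exactly when it meets every cocircuit.

\section{Problem statement}\label{sec:problem}

Consider the system
\begin{equation}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
or its discrete-time counterpart. We know only the patterns $\bar A\in\{0,\star\}^{n\times n}$, $\bar B\in\{0,\star\}^{n\times p}$ and $\bar C\in\{0,\star\}^{p\times n}$, which contain $m$ stars in total. Agent $a\in[p]$ owns column $a$ of $\bar B$ and row $a$ of $\bar C$. For $\I,\J\subseteq[p]$, let $\bar B_\I$ and $\bar C_\J$ consist of the selected columns and rows. The pair $(\I,\J)$ is \emph{feasible} if $(\bar A,\bar B_\I,\bar C_\J)$ is structurally controllable and structurally observable.

Except in Proposition~\ref{prop:local}, we make the following assumption.

\medskip
\noindent\textbf{Locality.} Each agent's column and row are nonzero, and all states that they actuate or measure lie in one SCC, called the agent's \emph{home}.
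\medskip

In the \emph{dedicated setting}, $p=n$ and agent $a$ actuates and measures $x_a$ alone. Locality then holds for every $\bar A$. It also holds for arbitrary nonzero columns and rows when $\mathcal G(\bar A)$ is strongly connected.

We address three problems.

\medskip
\noindent$\mathcal P_1$ Find a feasible pair that minimizes $|\I\cup\J|$.

\medskip
\noindent$\mathcal P_2$ Given functions $w_a:\{0,1\}^2\to\mathbb Z\cup\{+\infty\}$, find a feasible pair that minimizes
\[
\sum_{a\in[p]}w_a(\mathbf 1_{a\in\I},\mathbf 1_{a\in\J}).
\]

\noindent$\mathcal P_3$ Given $k\geq0$, minimize $|\I\cup\J|$ subject to $(\I\setminus\mathcal F,\J\setminus\mathcal F)$ being feasible for every $\mathcal F\subseteq[p]$ with $|\mathcal F|\leq k$.
\medskip

The problem of~\cite{source} is $\mathcal P_1$ in the dedicated setting with $\mathcal G(\bar A)$ strongly connected. In $\mathcal P_2$, carrying both devices may be discounted for some agents and penalized or forbidden for others. In $\mathcal P_3$, enlarging $\I$ and $\J$ to their union does no harm, so we take $\I=\J=\Sel$. We call $\Sel$ \emph{$k$-robust} if it meets the constraint, and write $\opt_k$ for the least size of such a set.

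\section{Minimum jointly structural input and output selection for arbitrary networks}\label{sec:main}

We start from the classical criterion.

\begin{lemma}[\cite{lin,shields,framework}]\label{lem:lin}
The pair $(\bar A,\bar B_\I)$ is structurally controllable if and only if
\begin{description}
\item[(C1)] the rows of $[\bar A,\bar B_\I]$ can be matched to distinct columns through stars, and
\item[(C2)] every source SCC contains a state actuated by an agent of $\I$.
\end{description}
The pair $(\bar A,\bar C_\J)$ is structurally observable if and only if
\begin{description}
\item[(O1)] the columns of the stacked matrix $[\bar A;\bar C_\J]$ can be matched to distinct rows through stars, and
\item[(O2)] every sink SCC contains a state measured by an agent of $\J$.\hfill$\circ$
\end{description}
\end{lemma}

The next lemma is the observation announced in the introduction.

\begin{lemma}\label{lem:cross}
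\emph{(i)} If (C1) holds, every source SCC that is not perfect contains an actuated state.

\emph{(ii)} If (O1) holds, it still holds after removing from $\J$ all agents whose home is a perfect source.

The dual statements, with sources and sinks and with inputs and outputs exchanged, also hold.\hfill$\circ$
\end{lemma}

\begin{proof}
Let $K$ be a source SCC. Its rows in $\bar A$ have stars only in columns of $K$. If no state of $K$ is actuated, (C1) matches these rows to those columns, so $K$ is perfect. This proves (i).

For (ii), let $K$ be a perfect source and take a matching as in (O1). By locality, the rows of $\bar C$ whose agents have home $K$ also have stars only in columns of $K$. So the columns outside $K$ use neither these rows nor the rows of $K$ in $\bar A$. Rematch the columns of $K$ to the rows of $K$ in $\bar A$. The new matching uses no output with home $K$. Repeat this for each perfect source. Transposition gives the dual statements.
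\end{proof}

We can therefore reassign the outputs in a perfect source to enforce (C2), and the inputs in a perfect sink to enforce (O2). Define a graph $\Hg$ with three kinds of vertices:
\begin{itemize}
\item \emph{demands} $x_i^L,x_i^R$ for $i\in[n]$, $s_K$ for each perfect source $K$, and $t_K$ for each perfect sink $K$;
\item \emph{helpers} $\hat x_i^L,\hat x_i^R$ for $i\in[n]$;
\item \emph{ports} $u_a,y_a$ for $a\in[p]$.
\end{itemize}
Its edges are as follows, where $K$ denotes the home of $a$:
\begin{itemize}
\item $\hat x_j^Lx_i^R$ and $x_j^L\hat x_i^R$ whenever $\bar A_{ij}=\star$;
\item $u_at_K$ if $K$ is a perfect sink, and otherwise $u_ax_i^R$ whenever $\bar B_{ia}=\star$;
\item $s_Ky_a$ if $K$ is a perfect source, and otherwise $x_j^Ly_a$ whenever $\bar C_{aj}=\star$;
\item the \emph{idle edge} $u_ay_a$.
\end{itemize}
The graph is bipartite. Its left side consists of the vertices $x_i^L,\hat x_i^L,u_a,s_K$. Let $\Delta$ be the set of demands, and $\Delta_L,\Delta_R$ its parts on the two sides. Every edge that is not idle has exactly one end in $\Delta$.

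Idle edges appear in~\cite{source}, and joining two paired vertices is a familiar device in reductions from matroid parity to matching~\cite{tong}. Our graph differs from that of~\cite{source} in using two copies of $\bar A$ and in reassigning ports.

A port is an \emph{input port} if its neighbors in $\Delta$ have the form $x_i^R$ or $s_K$. Otherwise it is an \emph{output port}. Thus a reassigned $y_a$ is an input port, and a reassigned $u_a$ is an output port. Given $(\I,\J)$, the \emph{live} ports are the input ports of agents in $\I$ and the output ports of agents in $\J$.

\begin{lemma}\label{lem:graph}
A pair $(\I,\J)$ is feasible if and only if all demands can be matched in $\Hg$ to helpers and live ports.\hfill$\circ$
\end{lemma}

\begin{proof}
The four classes $\{x_i^R\}$, $\{s_K\}$, $\{x_i^L\}$ and $\{t_K\}$ have pairwise disjoint neighborhoods, so they can be treated separately.

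The first class can be matched exactly when (C1) holds without the agents whose home is a perfect sink. By the dual of Lemma~\ref{lem:cross}(ii), this is equivalent to (C1). The second class can be matched exactly when every perfect source is home to an agent of $\I$. Given (C1), this is equivalent to (C2) by Lemma~\ref{lem:cross}(i). In the same way, the last two classes can be matched exactly when (O1) and (O2) hold.
\end{proof}

Call a matching $M$ of $\Hg$ a \emph{plan} if it covers $\Delta$ and contains $u_ay_a$ whenever neither port of $a$ is matched to a demand. Let $\I(M)$ be the set of agents with an input port matched to a demand, and define $\J(M)$ likewise with output ports. Put
\begin{align*}
\mathcal Y_L&=\{\hat x_i^L:i\in[n]\}\cup\{u_a:\text{the home of $a$ is a perfect source and not a sink}\},\\
\mathcal Y_R&=\{\hat x_i^R:i\in[n]\}\cup\{y_a:\text{the home of $a$ is a perfect sink and not a source}\}.
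\end{align*}
For $\sigma\in\{L,R\}$, let $e_\sigma(M)$ be the number of vertices of $\mathcal Y_\sigma$ that $M$ leaves uncovered. Let $q$ be the number of perfect SCCs that are both a source and a sink.

\begin{lemma}\label{lem:count}
Every plan $M$ satisfies
\begin{gather*}
|\I(M)|=q+e_L(M),\qquad |\J(M)|=q+e_R(M),\\
|\I(M)\cup\J(M)|=p+|\Delta|-|M|.
\end{gather*}
\hfill$\circ$
\end{lemma}

\begin{proof}
The plan has $|M|-|\Delta|$ idle edges, one for each agent outside $\I(M)\cup\J(M)$. This gives the last identity.

Each of the $n$ demands $x_i^R$ is matched to a port $u_a$ or to one of the $n$ helpers $\hat x_j^L$, and these helpers have no other neighbors. So the number of agents whose $u_a$ is matched to some $x_i^R$ equals the number of uncovered helpers $\hat x_j^L$.

The other members of $\I(M)$ are the agents with $y_a$ matched to some $s_K$ and $u_a$ matched to no $x_i^R$. If the perfect source $K$ is also a sink, it is home to exactly one such agent. Suppose that it is not a sink. An agent of this kind with home $K$ then has $u_a$ uncovered. Conversely, if $a$ has home $K$ and $u_a$ is uncovered, the definition of a plan forces $y_a$ to be matched to $s_K$. Adding these counts gives the first identity. The second is symmetric.
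\end{proof}

Algorithm~\ref{alg:main} optimizes the three counts together.

\begin{algorithm}[H]
\caption{Solution to $\mathcal P_1$}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input}: $\bar A,\bar B,\bar C$ satisfying locality
\STATE \textbf{build} $\Hg$
\STATE \textbf{compute} a maximum matching $M_0$ of $\Hg$ without its idle edges; if it does not cover $\Delta$, report infeasibility and stop
\FOR{$\sigma\in\{L,R\}$}
\STATE \textbf{let} $\Hg_\sigma$ consist of the edges of $\Hg$ that meet $\Delta_\sigma\cup\mathcal Y_\sigma$
\STATE \textbf{extend} the edges of $M_0$ that meet $\Delta_\sigma$ to a maximum matching $M_\sigma$ of $\Hg_\sigma$
\ENDFOR
\STATE \textbf{merge} $M_L$ and $M_R$ by the Mendelsohn--Dulmage theorem
\STATE \textbf{extend} the result to a maximum matching $M^\ast$ of $\Hg$
\STATE \textbf{output}: $\I^\ast=\I(M^\ast)$ and $\J^\ast=\J(M^\ast)$
\end{algorithmic}
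\end{algorithm}

The number of inputs depends only on which left vertices are covered, and the number of outputs only on which right vertices are covered. The merge keeps both gains. The final extension reduces the union without uncovering any vertex.

\begin{theorem}\label{th:main}
Let $\bar A$ be arbitrary and assume locality. If no feasible pair exists, Algorithm~\ref{alg:main} reports this. Otherwise, it returns a feasible pair such that every feasible $(\I,\J)$ satisfies
\[
|\I^\ast|\leq|\I|,\qquad|\J^\ast|\leq|\J|,\qquad|\I^\ast\cup\J^\ast|\leq|\I\cup\J|.
\]
\hfill$\circ$
\end{theorem}

\begin{proof}
Each non-idle edge has exactly one end in $\Delta$, so $M_0$ covers $\Delta$ if any matching does. By Lemma~\ref{lem:graph}, this happens exactly when a feasible pair exists. Assume that it does.

For each $\sigma$, the matching $M_\sigma$ covers $\Delta_\sigma$, and $M^\ast$ covers all vertices on side $\sigma$ that $M_\sigma$ covers. Hence $M^\ast$ covers $\Delta$. Being maximum, it is a plan, and $(\I^\ast,\J^\ast)$ is feasible by Lemma~\ref{lem:graph}.

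Let $(\I,\J)$ be feasible. Take the matching of Lemma~\ref{lem:graph} and add all available idle edges. This gives a plan $M$ with $\I(M)\subseteq\I$ and $\J(M)\subseteq\J$. The set $\Delta_\sigma\cup\mathcal Y_\sigma$ lies on one side of $\Hg$, and the edges of $M$ that meet it form a matching of $\Hg_\sigma$. Therefore
\[
|\Delta_\sigma|+|\mathcal Y_\sigma|-e_\sigma(M)\ \leq\ |M_\sigma|\ \leq\ |\Delta_\sigma|+|\mathcal Y_\sigma|-e_\sigma(M^\ast).
\]
Thus $e_\sigma(M^\ast)\leq e_\sigma(M)$ for both sides. Also $|M^\ast|\geq|M|$. The three inequalities now follow from Lemma~\ref{lem:count}.
\end{proof}

We turn to the running time.

\begin{proposition}\label{prop:time}
Algorithm~\ref{alg:main} can be implemented in time $\mathcal O((n+m)\sqrt{n+p})$, and also in deterministic time $(n+m)^{1+o(1)}$.\hfill$\circ$
\end{proposition}

\begin{proof}
The SCCs are found in linear time. Computing a maximum matching of rows to columns, using only the stars within SCCs, identifies the perfect ones. After this preprocessing, the algorithm computes four maximum matchings in subgraphs of $\Hg$ and does linear additional work. The graph $\Hg$ has $\mathcal O(n+p)$ vertices and $\mathcal O(m)$ edges, and $p\leq m$. The two bounds follow from the Hopcroft--Karp algorithm~\cite{hk} and from deterministic almost-linear maximum flow~\cite{flow}, respectively.
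\end{proof}

The use of bipartite matching is unavoidable. View a connected bipartite graph with $n\geq2$ vertices and matching number $\nu$ as a bidirectional network in the dedicated setting. Condition (C1) requires at least $n-2\nu$ inputs, and the vertices missed by a maximum matching satisfy both (C1) and (O1). So the optimum of $\mathcal P_1$ is $\max\{1,n-2\nu\}$. Together with $n$, this value determines $\nu$.

\subsection{Arbitrary costs}

The same graph solves $\mathcal P_2$. Replace $+\infty$ by $1+2W$, where $W$ is the sum of the absolute values of all finite costs. Any selection that uses a formerly infinite entry is then dearer than any selection that does not.

For $T\subseteq\{u_a,y_a\}$, let $\tilde w_a(T)$ be the least value of $w_a$ among the choices that make all ports in $T$ live.

\begin{algorithm}[H]
\caption{Solution to $\mathcal P_2$}\label{alg:cost}
\begin{algorithmic}[1]
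\STATE \textbf{input}: $\bar A,\bar B,\bar C$ satisfying locality, and costs $w_a$
\STATE \textbf{build} $\Hg$, and add for each agent a vertex $z_a$ adjacent to $u_a$ and $y_a$
\STATE \textbf{give} each edge $e$ of the triangle $u_ay_az_a$ the weight $\tilde w_a(\{u_a,y_a\}\setminus e)-\tilde w_a(\{u_a,y_a\})$, and all other edges weight $0$
\STATE \textbf{compute} a minimum-weight matching that covers all demands and all ports; if there is none, report infeasibility and stop
\STATE \textbf{let} $T_a$ be the set of ports of $a$ matched to demands
\STATE \textbf{output}: for each agent, a choice attaining $\tilde w_a(T_a)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:cost}
For arbitrary $\bar A$ and arbitrary costs, under locality, Algorithm~\ref{alg:cost} solves $\mathcal P_2$. It uses $\mathcal O(N(m+N\log N))$ arithmetic operations, where $N=n+p$.\hfill$\circ$
\end{theorem}

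\begin{proof}
Take a matching of the demands, and let $T_a$ be the set of ports of $a$ that it uses. There is exactly one way to cover the remaining ports of $a$. If none remains, we add nothing. Otherwise, we add the triangle edge $e$ with $\{u_a,y_a\}\setminus e=T_a$. Every matching allowed in step~4 arises in this way, and its weight is
\[
\sum_a\tilde w_a(T_a)-\sum_a\tilde w_a(\{u_a,y_a\}).
\]
Thus step~4 minimizes $\sum_a\tilde w_a(T_a)$ over all matchings of the demands. The output has this cost and is feasible by Lemma~\ref{lem:graph}. Conversely, any feasible pair admits a matching of the demands that uses only live ports. Its cost is at least $\sum_a\tilde w_a(T_a)$ for that matching. This proves optimality.

To carry out step~4, take two copies of the graph and join the two copies of each helper and each $z_a$ by an edge of weight $0$. A perfect matching restricts to an allowed matching in each copy, and every allowed matching can be doubled into a perfect one. So a minimum-weight perfect matching solves step~4. There are $\mathcal O(N)$ vertices and $\mathcal O(m+N)$ edges, and Gabow's algorithm~\cite{gabow} gives the stated bound.
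\end{proof}

Locality cannot simply be dropped.

\begin{proposition}\label{prop:local}
Without locality, $\mathcal P_1$ is NP-hard, even if each agent actuates one state and measures one state.\hfill$\circ$
\end{proposition}

\begin{proof}
We reduce from three-dimensional matching~\cite{karp}. Let $X,Y,Z$ be disjoint sets of size $r$, and let $\mathcal T\subseteq X\times Y\times Z$ cover all their elements. Create a state for each element of $Y\cup Z$ and a state $v_\tau$ for each $\tau\in\mathcal T$. For each $x\in X$, arrange the states $v_\tau$ with $x\in\tau$ in a directed cycle. For $\tau=(x,y,z)$, add an edge from the predecessor of $v_\tau$ to $y$.

Agent $\tau=(x,y,z)$ actuates $v_\tau$ and measures $z$. There are $r$ further agents, the $i$th of which actuates the $i$th element of $Z$ and measures the $i$th element of $Y$. These $r$ agents must belong to both $\I$ and $\J$; assume that they do.

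Condition (C2) then says that the triples in $\I$ cover $X$. Condition (C1) says that they cover $Y$, because the column of the predecessor of $v_\tau$ is available for row $y$ exactly when $v_\tau$ is actuated. Observability says that the triples in $\J$ cover $Z$. Hence the optimum is $2r$ if and only if $\mathcal T$ contains a perfect three-dimensional matching.
\end{proof}

\subsection{Input and output failures}

Assume that $([p],[p])$ is feasible. For $\Sel\subseteq[p]$, let $f_u(\Sel)$ be the largest number of demands $x_i^R,t_K$ that can be matched to helpers and to ports $u_a$ with $a\in\Sel$. Then $f_u(\Sel)-f_u(\emptyset)$ is the rank function of a matroid $\mathsf M_u$ on $[p]$, obtained from a transversal matroid by contracting the helpers. Define $\mathsf M_y$ in the same way from the demands $x_i^L,s_K$ and the ports $y_a$.

When $\I=\J=\Sel$, the live ports are exactly the ports of the agents in $\Sel$. By Lemma~\ref{lem:graph}, the pair $(\Sel,\Sel)$ is feasible exactly when $\Sel$ spans both matroids. Consequently,
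\begin{equation}\label{eq:cocircuit}
\Sel\text{ is $k$-robust}\iff|\Sel\cap D|\geq k+1\text{ for every cocircuit $D$ of $\mathsf M_u$ or $\mathsf M_y$}.
\end{equation}
No separate reachability constraint remains. This lets us use the following lemma of Wang and Dong directly. We reproduce their argument for completeness.

\begin{lemma}[{\cite[Section 3]{wang}}]\label{lem:wd}
Let $P$ be a spanning set of a matroid given by a rank oracle. Suppose that some set $X$ remains spanning after any one deletion. Without knowing $X$, one can add at most $|X|/2$ elements to $P$, in polynomial time, so that it has the same property.\hfill$\circ$
\end{lemma}

\begin{proof}
Call $b\in P$ critical if $P\setminus\{b\}$ is not spanning, and let $D_b$ be the complement of the closure of $P\setminus\{b\}$. Then $D_b\cap P=\{b\}$, and $|D_b|\geq2$ because $X$ exists. Join two critical elements when their sets $D_b$ intersect. Let this graph have $\kappa$ vertices and matching number $\nu$. Add a common element for each edge of a maximum matching, and an element of $D_b\setminus\{b\}$ for each uncovered $b$. These at most $\kappa-\nu$ elements repair every single deletion.

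By the Tutte--Berge formula, there is a vertex set $T$ whose removal leaves components $R_1,\ldots,R_\ell$ with $\ell-|T|\geq\kappa-2\nu$. The sets $Q_i=\bigcup_{b\in R_i}D_b$ are disjoint. Adding the elements of $R_i$ one at a time to the complement of $Q_i$ raises the rank at each step. So every spanning set has at least $|R_i|$ elements in $Q_i$, and $X$ has at least $|R_i|+1$. Hence $|X|\geq\kappa-|T|+\ell\geq2(\kappa-\nu)$.
\end{proof}

For further failures we add successive bases, as in~\cite{bentert}.

\begin{algorithm}[H]
\caption{Approximate solution to $\mathcal P_3$}\label{alg:robust}
\begin{algorithmic}[1]
\STATE \textbf{input}: $\bar A,\bar B,\bar C$ satisfying locality, and $k\geq1$
\STATE \textbf{set} $\Sel=\I^\ast\cup\J^\ast$, using Algorithm~\ref{alg:main}
\STATE \textbf{enlarge} $\Sel$ by Lemma~\ref{lem:wd}, first in $\mathsf M_u$ and then in $\mathsf M_y$
\FOR{$k-1$ rounds}
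\STATE \textbf{choose} in each matroid a maximal independent subset of $[p]\setminus\Sel$, and add both to $\Sel$
\ENDFOR
\STATE \textbf{output}: $\I=\J=\Sel$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:robust}
Assume locality, let $k\geq1$, and suppose that a $k$-robust set exists. Algorithm~\ref{alg:robust} returns a $k$-robust set of size at most $\min\{2k,\sqrt{2p}\}\,\opt_k$. Its running time is bounded by a polynomial in $n+p$ that does not depend on $k$.\hfill$\circ$
\end{theorem}

\begin{proof}
Let $D$ be a cocircuit of either matroid. By~\eqref{eq:cocircuit}, $|D|\geq k+1$. After step~3, $|\Sel\cap D|\geq2$. Suppose that $D\not\subseteq\Sel$ at the start of a round. The independent set chosen in the matroid of $D$ spans an element of $D$. Since the complement of $D$ is closed, that set meets $D$. So each round increases $|\Sel\cap D|$ until $D\subseteq\Sel$, and the output is $k$-robust.

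Step~2 selects $\opt_0$ agents, and step~3 adds at most $\opt_1$. Each matroid has rank at most $\opt_0$. Therefore
\[
|\Sel|\leq(2k-1)\opt_0+\opt_1\leq2k\,\opt_k.
\]
Since $k<\opt_k\leq p$, the ratio is also at most $p/k$, and hence at most $\sqrt{2p}$. There are fewer than $p$ rounds, and each rank query is a bipartite matching computation.
\end{proof}

We next prove lower bounds. They hold in the dedicated setting on strongly connected bidirectional networks, and use the following description.

\begin{lemma}\label{lem:bip}
Consider a connected bipartite graph with classes $U,W$, where $|U|>|W|$ and some matching covers $W$. View it as a bidirectional network in the dedicated setting. Call $X\subseteq U$ \emph{deficient} if it has fewer than $|X|$ neighbors. Then $\Sel$ is $k$-robust if and only if $|\Sel\cap X|\geq k+1$ for every deficient $X$.\hfill$\circ$
\end{lemma}

\begin{proof}
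The pattern is symmetric and strongly connected. By Lemma~\ref{lem:lin}, $(\Sel,\Sel)$ is feasible exactly when $\Sel\neq\emptyset$ and the complement of $\Sel$ satisfies Hall's condition. Subsets of $U$ and of $W$ have disjoint neighborhoods, and subsets of $W$ satisfy Hall's condition. As $U$ itself is deficient, feasibility means that $\Sel$ meets every deficient set. Apply this to each $\Sel\setminus\mathcal F$.
\end{proof}

The first bound is a covering reduction, of the kind used for one-sided problems in~\cite{liu,kundu}.

\begin{proposition}\label{prop:fixedk}
For every fixed $k\geq1$, problem $\mathcal P_3$ is NP-hard in the dedicated setting on strongly connected bidirectional networks.\hfill$\circ$
\end{proposition}

\begin{proof}
Let $(V,E)$ be a connected graph with $E\neq\emptyset$ and vertex cover number $\tau$. Put
\[
U=\{a_e,b_e,c_e:e\in E\}\cup\{d_v:v\in V\}\cup Z,\qquad W=E\cup V\cup Z',
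\]
where $|Z|=|Z'|=k-1$. Join $a_e,b_e,c_e$ to $e$, join $c_e$ to both ends of $e$, join $d_v$ to $v$, and join $Z'$ to all of $U$. Lemma~\ref{lem:bip} applies. We show that $\opt_k=2|E|+k-1+\tau$, which suffices~\cite{karp}.

Each set $\{a_e,b_e\}\cup Z$ is deficient and has size $k+1$, so all its elements must be selected. For $e=vv'$, the deficient set $\{a_e,c_e,d_v,d_{v'}\}\cup Z$ forces one of $c_e,d_v,d_{v'}$ as well. Replacing each selected $c_e$ by an end of $e$ gives a vertex cover. This proves the lower bound.

Conversely, let $\Sel$ consist of $Z$, all $a_e$ and $b_e$, and the $d_v$ with $v$ in a minimum vertex cover. Given $\mathcal F\subseteq\Sel$ of size $k$, we match $(U\setminus\Sel)\cup\mathcal F$ into $W$. Match $k-1$ elements of $\mathcal F$, including those in $Z$, to $Z'$. Match each $c_e$ to $e$ and each remaining $d_v$ to $v$. If the last element of $\mathcal F$ is $a_e$ or $b_e$, match it to $e$, and move $c_e$ to an end of $e$ in the cover, which is free. Thus $\Sel\setminus\mathcal F$ meets every deficient set.
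\end{proof}

The second bound shows that the factor in Theorem~\ref{th:robust} has the right order. It builds on the classical encoding of cliques as small violators of Hall's condition~\cite{mccormick,gaspers}; see~\cite{zhang} for the hardness of verifying robustness. We add a blow-up and long paths, which keep the instance feasible while making a clique expensive.

\begin{theorem}\label{th:hard}
Restrict $\mathcal P_3$ to the dedicated setting, to strongly connected bidirectional networks, and to instances that have a $k$-robust set, with $k$ part of the input.
\begin{description}
\item[(i)] Unless $\mathrm{FPT}=\mathrm W[1]$, there are no computable $f,g:\mathbb N\to\mathbb N$ with $g(k)=o(k)$ for which a $g(k)$-approximation runs in time $f(k)n^{\mathcal O(1)}$.
\item[(ii)] For each fixed $0<\varepsilon<1/2$, approximation within $k^{1-\varepsilon}$ is NP-hard, and so is approximation within $n^{1/2-\varepsilon}$.\hfill$\circ$
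\end{description}
\end{theorem}

\begin{proof}
Deciding whether a graph $\Gamma$ has a clique of size $c\geq6$ is NP-hard~\cite{karp}, and W[1]-hard with parameter $c$~\cite{df}. Put $h=\binom c2$. We may assume that $\Gamma$ has minimum degree at least $2$ and has $\mu\geq h$ edges. Fix an integer $\lambda\geq1$ and set $k=\lambda(h+1)$.

\emph{Construction.} Put into $W$ a set $Z$ of size $\lambda(h-c)$, and $\lambda$ copies of each vertex of $\Gamma$. Put into $U$ $\lambda$ copies of each edge of $\Gamma$. Join each edge copy to all copies of its two ends and to all of $Z$. Next, add $\lambda\mu$ disjoint paths. Each alternates between $\lambda+1$ new vertices of $U$ and $\lambda$ new vertices of $W$. Join the first vertex of each path to all of $Z$. Let $P_j$ be the set of vertices of the $j$th path that lie in $U$.

This graph is connected. By the degree assumption and Hall's theorem, the vertex copies can be matched to edge copies. The set $Z$ can be matched to first vertices of paths, leaving some of them unused. Each path vertex in $W$ can be matched to its successor. So Lemma~\ref{lem:bip} applies. Since $\Gamma$ has at most $\mu$ vertices, $n\leq6\mu\lambda^2$.

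\emph{A clique forces a large selection.} Suppose that $\Gamma$ has a $c$-clique. The copies of its edges, together with any one $P_j$, form a set of size $\lambda h+\lambda+1=k+1$. This set has $\lambda c+\lambda(h-c)+\lambda=k$ neighbors. Hence every $k$-robust set contains every $P_j$, and has size at least $\lambda\mu(\lambda+1)$.

\emph{The deficient sets.} Let $\Sel_0$ consist of all edge copies and two vertices of each $P_j$, so that $|\Sel_0|=3\lambda\mu$. Let $X$ be an inclusion-minimal deficient set. Each neighbor of $X$ is adjacent to at least two of its members, since otherwise one member could be removed. So $X$ contains each $P_j$ entirely or avoids it.

Suppose that $X$ consists of $\beta$ sets $P_j$ and $\alpha$ edge copies. Let these be copies of $\eta$ distinct edges, with $v$ distinct ends. Then $\alpha\leq\lambda\eta$ and $|X|=\alpha+(\lambda+1)\beta$. The set $X$ has $\lambda(v+h-c+\beta)$ neighbors. Therefore
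\begin{equation}\label{eq:deficient}
\alpha+\beta\geq\lambda(v+h-c)+1.
\end{equation}
There are three cases.
\begin{itemize}
\item If $v>c$, then $|\Sel_0\cap X|\geq\alpha+\beta\geq k+1$.
\item Suppose that $v\leq c$ and the $\eta$ edges do not form a $c$-clique. Then $2v-\eta\geq2c-h+1$. For $v=c$, this holds because $\eta\leq h-1$. For $v<c$, it holds because the integer
\[
2v-\tbinom v2-(2c-h)=\tfrac12(c-v)(c+v-5)
\]
is positive. By~\eqref{eq:deficient},
\[
|\Sel_0\cap X|=\alpha+2\beta\geq2\lambda(v+h-c)+2-\lambda\eta\geq k+2.
\]
\item If the edges form a $c$-clique, then $\alpha\leq\lambda h$, so~\eqref{eq:deficient} gives $\beta\geq1$. Hence $|X|=\alpha+\beta+\lambda\beta\geq k+1$.
\end{itemize}
In every case $|X|\geq k+1$, so $U$ is $k$-robust. If $\Gamma$ has no $c$-clique, the third case does not occur and $\Sel_0$ is $k$-robust.

\emph{The gap.} Any approximation with ratio below $(\lambda+1)/3$ now decides whether $\Gamma$ has a $c$-clique. For (i), take the least $\lambda$ with $g(\lambda(h+1))<(\lambda+1)/3$. It exists because $g(k)=o(k)$, and it is computable from $c$ alone. So is $k$, and we obtain a fixed-parameter algorithm for the clique problem.

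For (ii), take $\lambda=(8\mu)^{\lceil1/\varepsilon\rceil}$. The construction has polynomial size, and
\[
k^{1-\varepsilon}\leq(h+1)\lambda^{1-\varepsilon}\leq\lambda/3,\qquad
n^{1/2-\varepsilon}\leq\sqrt{6\mu}\,\lambda^{1-2\varepsilon}\leq\lambda/3.\qedhere
\]
\end{proof}

\section{Illustrative examples}\label{sec:examples}

All three examples are in the dedicated setting.

\subsection{Example 1}

Let the network consist of the two cycles
\[
x_1\to x_2\to x_3\to x_4\to x_1,\qquad x_1\to x_5\to x_6\to x_7\to x_1.
\]
It is strongly connected. A pair is feasible exactly when $\I$ meets $\{2,5\}$ and $\J$ meets $\{4,7\}$. Algorithm~\ref{alg:main} therefore equips two agents, for instance with $\I=\{5\}$ and $\J=\{7\}$.

Algorithm~1 of~\cite{source} computes a maximum matching of largest weight in a graph formed by one bipartite copy of $\bar A$ and the edges $u_ix_i^R$, $x_i^Ly_i$ and $u_iy_i$. The first two families form a perfect matching, so every maximum matching is perfect. In a perfect matching, $u_i$ is matched to $x_i^R$ exactly when $y_i$ is matched to $x_i^L$. Whatever the weights, the result has $\I=\J$, and disjoint cycles cover the unselected states.

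Here all cycles pass through $x_1$, so that algorithm equips at least three agents. If both cycles have length $\ell+1$ with $\ell\geq3$, it equips at least $\ell$, while the optimum remains $2$.

\subsection{Example 2}

Take the edges $x_1\to x_2$, $x_2\to x_1$ and $x_1\to x_3$. The SCC $K=\{x_1,x_2\}$ is a perfect source, and $\{x_3\}$ is a sink that is not perfect. There are seven demands. An optimal plan is
\[
\{\hat x_2^Lx_1^R,\ u_2x_2^R,\ \hat x_1^Lx_3^R,\ s_Ky_2,\ x_1^L\hat x_2^R,\ x_2^L\hat x_1^R,\ x_3^Ly_3,\ u_1y_1\}.
\]
It gives $\I=\{2\}$ and $\J=\{3\}$, with $3+7-8=2$ equipped agents.

The pair $\I=\{1,3\}$, $\J=\{3\}$ also solves $\mathcal P_1$, but neither of its inputs can be removed. So minimizing the union and then discarding redundant devices does not give Theorem~\ref{th:main}.

\subsection{Example 3}

For the bidirectional path $x_1\leftrightarrow x_2\leftrightarrow x_3$, a pair is feasible exactly when both $\I$ and $\J$ meet $\{1,3\}$. Let an agent cost $0$ with no device, $2$ with one, and $\gamma\geq2$ with both. Algorithm~\ref{alg:cost} places both devices at one end if $\gamma<4$, and at opposite ends if $\gamma>4$. The smallest $1$-robust set is $\{1,3\}$, and there is no $2$-robust set.

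\section{Conclusions}\label{sec:conclusions}

When each agent acts within one strongly connected component, joint input and output selection is a matching problem on every digraph. The numbers of inputs, outputs and equipped agents can be minimized together in almost-linear time, and arbitrary costs per agent can be minimized in polynomial time. With $k\geq1$ failures, feasible instances admit a $2k$-approximation. Its linear dependence on $k$ is necessary for polynomial-time algorithms unless $\mathrm{FPT}=\mathrm W[1]$.

We have not determined the best factor for a single failure, where we obtain $2$. Theorem~\ref{th:hard} also places no restriction on algorithms whose exponent grows with $k$.

\begin{thebibliography}{99}

\bibitem{lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Transactions on Automatic Control}, vol.~19, pp.~201--208, 1974.

\bibitem{shields} R.~W. Shields and J.~B. Pearson, ``Structural controllability of multiinput linear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~21, pp.~203--212, 1976.

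\bibitem{framework} S.~Pequito, S.~Kar, and A.~P. Aguiar, ``A framework for structural input/output and control configuration selection in large-scale systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~61, pp.~303--318, 2016.

\bibitem{olshevsky} A.~Olshevsky, ``Minimum input selection for structural controllability,'' in \emph{American Control Conference}, 2015.

\bibitem{mincost} S.~Pequito, S.~Kar, and A.~P. Aguiar, ``Minimum cost input/output design for large-scale linear structural systems,'' \emph{Automatica}, vol.~68, 2016.

\bibitem{constrained} S.~Pequito, S.~Kar, and A.~P. Aguiar, ``On the complexity of the constrained input selection problem for structural linear systems,'' \emph{Automatica}, vol.~62, 2015.

\bibitem{source} G.~Ramos, A.~P. Aguiar, and S.~Pequito, ``Minimum jointly structural input and output selection for strongly connected networks,'' arXiv:2111.13449, 2021.

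\bibitem{journal} G.~Ramos, A.~P. Aguiar, and S.~Pequito, ``Minimum jointly structural input and output selection,'' \emph{IEEE Transactions on Automatic Control}, 2024.

\bibitem{liu} X.~Liu, S.~Pequito, S.~Kar, B.~Sinopoli, and A.~P. Aguiar, ``Minimum sensor placement for robust observability of structured complex networks,'' arXiv:1507.07205, 2015.

\bibitem{wang} Q.~Wang and D.~Dong, ``Algorithms for robust dedicated actuator placement,'' arXiv:2611.15205, 2026.

\bibitem{md} N.~S. Mendelsohn and A.~L. Dulmage, ``Some generalizations of the problem of distinct representatives,'' \emph{Canadian Journal of Mathematics}, vol.~10, pp.~230--241, 1958.

\bibitem{schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{tong} P.~Tong, E.~L. Lawler, and V.~V. Vazirani, ``Solving the weighted parity problem for gammoids by reduction to graphic matching,'' in \emph{Progress in Combinatorial Optimization}. Academic Press, 1984.

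\bibitem{hk} J.~E. Hopcroft and R.~M. Karp, ``An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs,'' \emph{SIAM Journal on Computing}, vol.~2, pp.~225--231, 1973.

\bibitem{flow} J.~van~den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva, and A.~Sidford, ``A deterministic almost-linear time algorithm for minimum-cost flow,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2023.

\bibitem{gabow} H.~N. Gabow, ``Data structures for weighted matching and extensions to $b$-matching and $f$-factors,'' \emph{ACM Transactions on Algorithms}, vol.~14, no.~3, 2018.

\bibitem{karp} R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972.

\bibitem{bentert} M.~Bentert, F.~V. Fomin, P.~A. Golovach, and L.~Morelle, ``Fault-tolerant matroid bases,'' arXiv:2506.22010, 2025.

\bibitem{kundu} M.~Kundu, S.~Nandi, and S.~Saurabh, ``When elements fail: weighted fault-tolerant matroid bases,'' arXiv:2611.16333, 2026.

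\bibitem{mccormick} S.~T. McCormick, \emph{A Combinatorial Approach to Some Sparse Matrix Problems}. Ph.D. thesis, Stanford University, 1983.

\bibitem{gaspers} S.~Gaspers, E.~J. Kim, S.~Ordyniak, S.~Saurabh, and S.~Szeider, ``Don't be strict in local search!'' in \emph{AAAI Conference on Artificial Intelligence}, 2012.

\bibitem{zhang} Y.~Zhang, Y.~Xia, and K.~Liu, ``Observability robustness under sensor failures: a computational perspective,'' arXiv:1812.07745, 2018.

\bibitem{df} R.~G. Downey and M.~R. Fellows, ``Fixed-parameter tractability and completeness II: on completeness for W[1],'' \emph{Theoretical Computer Science}, vol.~141, pp.~109--131, 1995.

\end{thebibliography}

\end{document}
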